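# On the Statistical Limits of Mean-Field Reinforcement Learning with Low Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Yardim and He (2024) introduced the Mean-Field Model-Based Eluder Dimension (MF-MBED). Their main theorem states that a realizable, Lipschitz model class $\mathcal M$ of dimension $d$ can be learned from $\tilde O(d/\varepsilon^2)$ trajectories, in both Mean-Field Control (MFC) and Mean-Field Games (MFG). We show that no algorithm achieves this rate. For every fixed horizon $H\ge3$, once $|\mathcal M|$ may be polynomially large in $d/\varepsilon$, the minimax sample complexity of both problems is $\Theta(d^2\log|\mathcal M|/\varepsilon^4)$. We then determine, up to logarithms, the rate for every order $\beta\in(0,2]$ of regularity in the population. For games it is $(d/\varepsilon^2)^{2/\beta}$, so the stated rate holds at $\beta=2$ and at no smaller order. Control has the same rate for $\beta\ge1$. For $\beta<1$, its exponent of $1/\varepsilon$ grows geometrically with the horizon.

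## 1 INTRODUCTION

In Mean-Field Reinforcement Learning (MFRL), an agent's transitions depend on the state density of a large population. Huang, Yardim and He (2024), henceforth HYH, developed a general theory of exploration for this setting. Their learner sees single trajectories, and neither observes the density nor sets it directly. Their complexity measure, MF-MBED, compares models at a *common* density, in total variation (TV) or Hellinger distance, whichever gives the smaller dimension.

Two aspects of this theory remain unsettled.

- **The cost of the hidden density.** A trajectory tests each model at the density that this model itself predicts. MF-MBED may therefore count differences between models that no experiment reveals.
- **The regularity that is needed.** HYH regard Lipschitz continuity as a minimal assumption, but give no lower bound showing how the rate depends on it.

We ask:

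> *How many trajectories does low MF-MBED really guarantee, and under how much regularity?*

Our contributions are as follows.

- Under the assumptions of HYH, the minimax rate is $d^2\log|\mathcal M|/\varepsilon^4$ (Theorem 5.1). The lower bound holds with three steps, population-independent rewards and contractive dynamics. Both main theorems of HYH therefore fail as stated.
- We find the minimax exponents along a scale of regularity, for MF-MBED and for its TV-only variant (Theorem 5.2). On this scale, the rate $d/\varepsilon^2$ requires exactly Lipschitz continuity for the variant, and exactly one more derivative for MF-MBED.
- We trace the loss to the sampling model. A simulator that accepts arbitrary densities restores the rate $d/\varepsilon^2$ under Lipschitz continuity (Proposition 5.3).

## 2 RELATED WORK

**MFRL with Function Approximation.** The closest work is HYH. Their Appendix C bounds squared TV errors at a common density, and then uses the smaller of the TV and Hellinger dimensions. That step is justified only for the TV dimension. A remark in their Appendix B.1 anticipates the issue by mentioning Lipschitz continuity in Hellinger distance, but their formal assumption and theorems use TV alone. We show that the step cannot be repaired and determine what it costs. Their linear examples, whose dimension is bounded in TV, are unaffected.

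Huang, He and Krause (2024) learn equilibria with a *partial* dimension, which evaluates each model at its own density. They also give a lower bound for tabular MFC that is exponential in the numbers of states and actions. Our results are consistent with theirs: at small scales, our hard class has partial dimension at least $|\mathcal M|-1$. Our algorithm for games adapts the idea of their bridge policy.

**Single-Agent RL.** Eluder dimension and its pigeonhole argument are due to Russo and Van Roy (2013). For one agent, a Hellinger eluder dimension does give the rate $\varepsilon^{-2}$ (Wang et al., 2024). In our setting the density error acts like a misspecification, whose amplification by $\sqrt d$ is familiar from Du et al. (2020) and Lattimore et al. (2020). We also use optimistic maximum likelihood (Liu et al., 2022), tempered aggregation (Chen et al., 2022) and standard Hellinger inequalities (Foster et al., 2021).

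**Other Tools.** Yardim et al. (2024) use expansive population dynamics to prove lower bounds on finite-population approximation. We use a similar amplifier for MFC. Lemma B.1 is a dimension-free version, on the simplex, of the Glaeser–Malgrange inequality for nonnegative scalar functions (Glaeser, 1963; see MacDonald, 2023, for Hölder versions).

## 3 BACKGROUND

### 3.1 Setting and Notation

The learner knows the finite spaces $\mathcal S,\mathcal A$, the horizon $H\ge3$, the initial law $\mu_1$ and the rewards $r_h(s,a,\mu)\in[0,1/H]$. A model $M$ specifies kernels $P_{M,h}(\cdot|s,a,\mu)$ for $h<H$. After step $H$, all agents enter a fixed final state. A Markov policy $\pi$ induces the densities $\mu^\pi_{M,1}=\mu_1$ and

$$\mu^\pi_{M,h+1}=\sum_{s,a}\mu^\pi_{M,h}(s)\,\pi_h(a|s)\,P^\pi_{M,h}(\cdot|s,a),\qquad P^\pi_{M,h}(\cdot|s,a):=P_{M,h}(\cdot|s,a,\mu^\pi_{M,h}).$$

An agent who plays $\tilde\pi$ while the population plays $\pi$ has trajectory law $\mathbb T^{\tilde\pi,\pi}_M$ and expected return $J_M(\tilde\pi;\pi)$. As in HYH, a query $(\tilde\pi,\pi)$ returns one trajectory from the true model $M^*$. A policy $\pi$ is an *$\varepsilon$-solution* if

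$$\text{MFC: }\max_{\pi'}J_{M^*}(\pi';\pi')-J_{M^*}(\pi;\pi)\le\varepsilon,\qquad \text{MFG: }\max_{\pi'}J_{M^*}(\pi';\pi)-J_{M^*}(\pi;\pi)\le\varepsilon.$$

We write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$ and $\mathbb H^2(p,p')=1-\sum_x\sqrt{p(x)p'(x)}$, so that $\mathbb H^2\le\mathrm{TV}\le\sqrt2\,\mathbb H$.

**Definition 3.1 (MF-MBED; HYH).** Fix a step $h$ and a distance $D$. Let $\mathcal G$ consist of the functions $x\mapsto D(P_{M,h}(\cdot|x),P_{M',h}(\cdot|x))$ of $x=(s,a,\mu)$, for $M,M'\in\mathcal M$. A sequence $x_1,\dots,x_n$ is *$u$-independent* if for each $t$ some $g\in\mathcal G$ has $\sum_{i<t}g(x_i)^2\le u^2$ and $g(x_t)>u$. Let $\dim(h,D)$ be the greatest length of such a sequence over $u\ge\varepsilon_0$. At scale $\varepsilon_0$, define

$$\dim^{(1)}=\max_h\dim(h,\mathrm{TV}),\qquad \dim^{(2)}=\max_h\min_{D\in\{\mathrm{TV},\mathbb H\}}\dim(h,D).$$

The quantity $\dim^{(2)}$ is MF-MBED, and $\dim^{(1)}$ is its TV-only variant. We index them by $\kappa\in\{1,2\}$. HYH also allow a threshold $\alpha u$ with $\alpha\ge1$. This can only lower the dimension, so our lower bounds hold for every $\alpha$.

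### 3.2 Assumptions

**Assumption 1 (Realizability).** The learner knows a finite class $\mathcal M$ containing $M^*$.

**Assumption 2 (Regularity of Order $\beta$).** Let $\beta\in(0,2]$, $b=\min(\beta,1)$ and $L_T>0$. Rewards are $L_r$-Lipschitz in $\mu$ with respect to TV. Every map $F(\mu)=P_{M,h}(\cdot|s,a,\mu)$ satisfies

$$\mathrm{TV}(F(\mu),F(\mu'))\le L_T\,\mathrm{TV}(\mu,\mu')^b.$$

If $\beta>1$, it also satisfies

$$\mathrm{TV}\Big(F\big(\tfrac{\mu+\mu'}2\big),\tfrac{F(\mu)+F(\mu')}2\Big)\le L_T\,\mathrm{TV}(\mu,\mu')^\beta.$$

The case $\beta=1$ is the assumption of HYH. The second condition holds when the derivative of $F$ is $(\beta-1)$-Hölder.

Consider all problems that satisfy both assumptions, with $|\mathcal M|\le N$ and $\dim^{(\kappa)}\le d$ at every scale. The *minimax sample complexity* $n^*$ is the least $n$ such that each of them admits a learner that makes at most $n$ queries and, for every $M^*$, returns an $\varepsilon$-solution with probability at least $3/4$.

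## 4 A HARD CLASS WITH LOW MF-MBED

Each model below has one good action among $N$. It also announces its identity with a probability that vanishes at exactly one density, namely the one it generates.

Fix $N\ge256$ and set

$$m=\lceil8\log N\rceil,\qquad q=\tfrac1{4H},\qquad \ell=\tfrac14\min(L_T,1),\qquad \|z\|=\tfrac12\|z\|_{\beta\vee1}.$$

Choose $v^1,\dots,v^N\in\{\pm1\}^m$ at pairwise Hamming distance at least $m/4$. A greedy choice works, since by Hoeffding's inequality a ball of radius $m/4$ covers at most a fraction $e^{-m/8}\le1/N$ of the cube. For $\eta\in(0,1]$, define densities on $[m]\times\{\pm1\}$ by

$$\xi_i(t,\sigma)=\frac{1+\eta\sigma v^i_t}{2m}.$$

The states are $[m]\times\{\pm1\}$, two outcomes $\mathsf{win},\mathsf{lose}$, and $\mathsf{tag}_1,\dots,\mathsf{tag}_N$. The actions are $[N]$. Agents start at $\mathsf{lose}$, and the only reward is $1/H$ for being at $\mathsf{win}$ at step $H$. Let $\mathrm{Ber}(y)$ put mass $y$ on $\mathsf{win}$ and $1-y$ on $\mathsf{lose}$. For a gap $\zeta\in(0,q]$, model $M_i$ has the following kernels.

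- **Step 1.** The next state has law $\xi_i$.
- **Step 2.** With $\lambda_i(\mu)=\ell\|\mu-\xi_i\|^\beta$, the next state has law
$$(1-\lambda_i(\mu))\,\mathrm{Ber}(q+\zeta\mathbf 1[a=i])+\lambda_i(\mu)\,\delta_{\mathsf{tag}_i}.$$
- **Steps $3\le h<H$.** An agent at $\mathsf{win}$ stays there. Any other agent moves according to $\mathrm{Ber}(f(\mu(\mathsf{win})))$.

For MFC with $\beta\le1$, we use the amplifier $f(y)=\min\{1,L_T(y-\tau)_+^\beta\}$ with $\tau=q+\zeta/2$. In all other cases $f=0$.

**Proposition 4.1 (Low Dimension).** Let $0<\beta\le\kappa$ and $d\ge400$. Suppose that $\rho:=\eta(2m)^{1/(\beta\vee1)-1}$ satisfies

$$\ell(\rho/8)^\beta=(4H\zeta^2/d)^{\kappa/2}.\tag{1}$$

Then the class satisfies Assumption 2, and $\dim^{(\kappa)}\le d$ at every scale. If $H=3$ and $\beta=1$, every one-step density update is a $1/3$-contraction in TV.

Let $\omega_i(\pi)=\sum_s\xi_i(s)\pi_2(i|s)$. Call $i$ *heavy* for $\pi$ if $\omega_i(\pi)>1/2$.

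**Proposition 4.2 (Hardness).** Suppose that in every $M_i$, with probability at least $1/2$, a learner with $n$ queries outputs a policy for which $i$ is heavy. Then

$$n\ge\tfrac18\min\{\sqrt N,\ \eta^{-2}\log N\}.$$

Both proofs are in Appendix A.

**Remark 4.3 (Affine Drift with Uniform Noise).** If continuous states are allowed, the tags can be replaced by an additive-noise model. Take $H=3$. At step 2, draw the outcome from $\mathrm{Ber}(q+\zeta\mathbf 1[a=i])$ and append an independent pair $(t,y)$. Here $t$ is uniform on $[m]$ and

$$y=\tfrac m2\big(\mu(t,1)-\xi_i(t,1)\big)+\mathrm{Uniform}[0,1].$$

This kernel is 1-Lipschitz. At every input, two distinct models have $\mathbb H^2\in[\eta/8,\ \eta/2+H\zeta^2]$, while on actual trajectories $(t,y)$ is pure noise. With $\eta=16H\zeta^2/d$, the same proofs give the lower bound of Theorem 5.1.

## 5 LEARNING IN MEAN-FIELD RL: THE MINIMAX RATES

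### 5.1 Main Algorithms

Both algorithms run for $K$ rounds and return $\pi_k$ for a uniformly random $k$. For MFC we use the algorithm of HYH, applied to whole trajectories.

**Algorithm 1 (MFC).** Let $\iota=\log(16N)$, and let $\mathcal L_k(M)$ be the log-likelihood of the first $k$ trajectories. In round $k$:

1. Form $\hat{\mathcal M}_k=\{M:\mathcal L_{k-1}(M)\ge\max_{M'}\mathcal L_{k-1}(M')-\iota\}$.
2. Choose $(M_k,\pi_k)$ to maximize $J_M(\pi;\pi)$ over $M\in\hat{\mathcal M}_k$ and $\pi$. Query $(\pi_k,\pi_k)$.

**Algorithm 2 (MFG).** Start with uniform weights $w$ on $\mathcal M$. In round $k$:

1. Let $\bar M^\pi$ be the MDP with kernels $\mathbb E_{M\sim w}P^\pi_{M,h}$ and rewards $\mathbb E_{M\sim w}r_h(\cdot,\cdot,\mu^\pi_{M,h})$. Find $\pi_k$ that is optimal in $\bar M^{\pi_k}$.
2. Let $\bar\mu_h=\mathbb E_{M\sim w}\mu^{\pi_k}_{M,h}$. For $h<H$, apply Lemma B.4 to the laws of $(s_h,a_h,\bar\mu_h)$ that policies induce in $\bar M^{\pi_k}$. This gives a distribution $\chi_h$ over policies. Set $\chi_H=\delta_{\pi_k}$.
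3. Draw $h$ uniformly from $[H]$ and $\tilde\pi\sim\chi_h$. Query $(\tilde\pi,\pi_k)$.
4. Multiply each $w(M)$ by the square root of the new trajectory's likelihood under $M$, and normalize.

### 5.2 Main Results on Statistical Efficiency

In this section, $c$, $C$ and all hidden constants depend only on $\beta,H,L_T,L_r$. We take $d\ge400$, $\varepsilon\le c$ and $N\ge(d/\varepsilon)^C$. The condition on $N$ is needed only for the lower bounds.

**Theorem 5.1 (Lipschitz Models).** For MF-MBED and $\beta=1$, both MFC and MFG have

$$n^*=\Theta\Big(\frac{d^2\log N}{\varepsilon^4}\Big).$$

For $H=3$, the lower bound holds on classes with population-independent rewards and $1/3$-contractive density updates. For MFC, the hidden constants equal $(1+L_T)^{4H}$ up to factors polynomial in $H,L_T,1/L_T,L_r$.

Take $H=3$, $d=400$ and $N$ polynomial in $1/\varepsilon$. Theorems 5.1 and 5.2 of HYH then promise $\tilde O(\varepsilon^{-2})$ trajectories, while $\Omega(\varepsilon^{-4})$ are necessary. For control, their factor $(1+L_T)^{2H}$ must be squared as well.

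**Theorem 5.2 (General Regularity).** Let $\kappa\in\{1,2\}$ and $0<\beta\le\kappa$. Define $R$ by the table.

| Dimension | Order | MFG | MFC |
|---|---|---|---|
| TV only | $0<\beta\le1$ | $(d/\varepsilon^2)^{1/\beta}$ | $d^{1/\beta}\varepsilon^{-2/\beta^{H-2}}$ |
| MF-MBED | $0<\beta\le1$ | $(d/\varepsilon^2)^{2/\beta}$ | $d^{2/\beta}\varepsilon^{-4/\beta^{H-2}}$ |
| MF-MBED | $1<\beta\le2$ | $(d/\varepsilon^2)^{2/\beta}$ | $(d/\varepsilon^2)^{2/\beta}$ |

If $\beta\le1$, then $n^*=\Theta(R\log N)$. If $1<\beta<2$, then $cR\le n^*\le CR\log N$. If $\beta=2$, then $cR\le n^*\le CR\log N\log(d/\varepsilon)$.

For example, with square-root interactions and the TV dimension, games need order $\varepsilon^{-4}$ trajectories at every horizon. Control needs order $\varepsilon^{-2^{H-1}}$.

**Proposition 5.3 (Simulator Access).** Consider MF-MBED and $\beta=1$. If each query may specify the densities at which the kernels are evaluated, then $O(d\log N/\varepsilon^2)$ queries suffice for both MFC and MFG.

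## 6 PROOF SKETCH

We describe the case of Theorem 5.1, where $\zeta\asymp\varepsilon$. The appendices give full proofs.

**Step 1: The Class Appears Easy.** No density is close to both $\xi_i$ and $\xi_j$. So at any common density, one of the two models emits its tag with probability $\Omega(\eta)$. The other never emits that tag, so their squared Hellinger distance is $\Omega(\eta)$. The good action contributes only $O(\varepsilon^2)$. The dimension is therefore $O(1+\varepsilon^2/\eta)$, and we can take $\eta\asymp\varepsilon^2/d$.

**Step 2: The Class Is Hard.** In $M_i$ the density at step 2 is always $\xi_i$, so tags never appear. The learner must either guess the action or identify $\xi_i$. Identification takes order $\eta^{-2}\log N\asymp d^2\log N/\varepsilon^4$ samples.

**Step 3: No Class Is Harder.** After $K$ samples, plausible models predict past densities to accuracy about $\eta=\sqrt{\log N/K}$. Moving them to a common density changes their kernels by $O(\sqrt\eta)$ in Hellinger distance. The eluder argument multiplies this by $\sqrt d$, so it suffices to have $d\eta\lesssim\varepsilon^2$. Under regularity of order $\beta$, the change is $O(\eta^{\beta/2})$ instead.

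## 7 DISCUSSION AND OPEN PROBLEMS

Our results give three ways to recover the rate $d/\varepsilon^2$: measure the dimension in TV only, assume second-order regularity, or use a simulator.

**Remaining Factors.** For $1<\beta\le2$, our bounds differ by logarithmic factors, including $\log N$. We have not optimized the polynomial dependence on $H$.

**Computational Efficiency.** Both algorithms enumerate the model class, and Algorithm 2 solves a fixed-point problem. We make no claim about running time.

## A Proofs for the Lower Bounds

### A.1 Proof of Proposition 4.1

**Regularity.** We have $\|\mu-\mu'\|\le\mathrm{TV}(\mu,\mu')\le1$. The step-2 kernel is affine in $\lambda_i$, and changing $\lambda_i$ by $t$ moves it by $|t|$ in TV.

For $\beta\le1$, subadditivity of $t\mapsto t^\beta$ handles both $\lambda_i$ and $f$. For $\beta>1$, the function $\lambda_i$ is $2\ell$-Lipschitz. The midpoint condition follows by summing over states the inequality

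$$|x|^\beta\le\tfrac12\big(|x+y|^\beta+|x-y|^\beta\big)\le(x^2+y^2)^{\beta/2}\le|x|^\beta+|y|^\beta,$$

with $x=\frac{\mu(s)+\mu'(s)}2-\xi_i(s)$ and $y=\frac{\mu(s)-\mu'(s)}2$.

If $H=3$ and $\beta=1$, only the update at step 2 depends on $\mu$. Its Lipschitz constant is at most $\ell+\zeta\le\frac14+\frac1{12}=\frac13$.

**Dimension.** The models agree after step 2. At step 1, every function in $\mathcal G$ is constant, so independent sequences have length at most one.

At step 2, fix an input $(s,a,\mu)$. For $i\ne j$, let $\Lambda_{ij}=\max(\lambda_i(\mu),\lambda_j(\mu))$. The two Bernoulli factors are at TV distance at most $\zeta$, and at squared Hellinger distance at most $\zeta^2/(4q)=H\zeta^2$. The tags are distinct, so the affinity $1-\mathbb H^2$ of the kernels is that of the Bernoulli factors times $\sqrt{(1-\lambda_i)(1-\lambda_j)}$. The kernels therefore satisfy

$$\Lambda_{ij}\le\mathrm{TV}\le\Lambda_{ij}+\zeta,\qquad \Lambda_{ij}/2\le\mathbb H^2\le\Lambda_{ij}+H\zeta^2.\tag{2}$$

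The choice of the $v^i$ gives $\rho/4\le\|\xi_i-\xi_j\|\le\rho$. Hence $t:=\max(\|\mu-\xi_i\|,\|\mu-\xi_j\|)\ge\rho/8$, and $\|\mu-\xi_k\|\le t+\rho\le9t$ for every $k$. It follows that, for all pairs of distinct indices,

$$\Lambda_{ij}\ge\lambda_0:=\ell(\rho/8)^\beta,\qquad \Lambda_{i'j'}\le9^\beta\Lambda_{ij}.$$

Take $D=\mathrm{TV}$ if $\kappa=1$ and $D=\mathbb H$ if $\kappa=2$. By (2), $\beta\le\kappa$ and (1), the values of $D^2$ over pairs of distinct models at this input are within a factor

$$Q:=162+2H\zeta^2/\lambda_0^{2/\kappa}=162+d/2$$

of one another.

Now let $x_1,\dots,x_n$ be $u$-independent. At each $x_t$ some pair has $D^2>u^2$, so every pair of distinct models has $D^2>u^2/Q$. The pair witnessing $x_n$ then gives $(n-1)u^2/Q\le u^2$. Thus $n\le163+d/2\le d$. ∎

### A.2 Proof of Proposition 4.2

Let $\xi_0$ be uniform on $[m]\times\{\pm1\}$. Since $\xi_i\le2\xi_0$, we have $\sum_i\omega_i(\pi)\le2$. So each policy has at most three heavy indices.

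Keep a list during the run. For each query, add the heavy indices of the population policy, and add the action $a_2$ when it is drawn. At the end, add the heavy indices of the output. The list has at most $4n+3$ entries.

In $M_i$ the density at step 2 is $\xi_i$, so $\lambda_i=0$. If $i$ is not heavy for the population policy, then $\mu_3(\mathsf{win})\le\tau$ and the amplifier stays off. If also $a_2\ne i$, the agent's outcome has law $\mathrm{Ber}(q)$ and never changes afterwards.

Define a *blank* environment in which $s_2\sim\xi_i$ and the outcome always behaves in this way. The real and blank runs can be coupled to agree until $i$ enters the list. So in the blank environment, $i$ is listed with probability at least $1/2$.

Draw $i$ uniformly. In the blank environment, the list is a randomized function of $n$ independent samples from $\xi_i$, and this function does not depend on $i$. If the samples came from $\xi_0$, then $i$ would be listed with probability at most $(4n+3)/N$. Also, $\mathrm{KL}(\xi_i\|\xi_0)\le\chi^2(\xi_i\|\xi_0)=\eta^2$. Data processing for the event that $i$ is listed gives Fano's inequality in the form

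$$n\eta^2\ge\frac12\log\frac N{4n+3}-\log2.$$

If $n<\sqrt N/8$, then $4n+3\le\sqrt N$. Since $N\ge256$, the right side is then at least $\frac18\log N$. ∎

### A.3 Lower Bounds in Theorems 5.1 and 5.2

We first choose $\zeta$ so that $i$ is heavy for every $\varepsilon$-solution of $M_i$. Each choice satisfies $\zeta\le q$ for small $\varepsilon$.

**Without the amplifier.** In both problems, the error of $\pi$ is $\zeta(1-\omega_i(\pi))/H$. So $\zeta=6H\varepsilon$ works.

**With the amplifier.** A policy for which $i$ is not heavy has value at most $\tau/H$. For the policy that always plays $i$, let $z_h=\mu_h(\mathsf{win})-\tau$. Then $z_3=\zeta/2$, the sequence is nondecreasing from there, and we need $z_H>H\varepsilon$.

Suppose that $z_H\le H\varepsilon$, with $\varepsilon\le1/(2H^2)$. Then $\mu_h(\mathsf{win})\le1/H$ for $3\le h\le H$. In particular, the cap in $f$ is never reached, and

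$$z_{h+1}\ge z_h+(1-1/H)L_Tz_h^\beta.$$

- If $\beta=1$, then $z_H\ge(1+L_T)^{H-3}\zeta/(2e)$. The choice $\zeta=6H\varepsilon(1+L_T)^{3-H}$ gives a contradiction.
- If $\beta<1$, then $z_H\ge\ell^{H-3}(\zeta/2)^{\beta^{H-3}}$. The choice $\zeta=2(2H\varepsilon\ell^{3-H})^{1/\beta^{H-3}}$ gives a contradiction.

Now define $\rho$ by (1). In all cases,

$$\rho^{-2}=\frac{\ell^{2/\beta}}{64}\Big(\frac d{4H\zeta^2}\Big)^{\kappa/\beta}=\Theta(R).$$

If $\beta\le1$, then $\eta=\rho\le1$ for small $\varepsilon$. The condition on $N$ ensures $\sqrt N\ge\rho^{-2}\log N$, so Proposition 4.2 gives $n^*\ge\rho^{-2}\log N/8$. For MFC with $\beta=1$ and $\kappa=2$, this contains the factor $(1+L_T)^{4(H-3)}$.

If $\beta>1$, build the class with only $N'=\lceil\rho^{-4}\rceil\le N$ models. For small $\varepsilon$, we have $N'\ge256$ and $\eta^2\le2m\rho^2\le18\rho^2\log N'\le1$. Proposition 4.2 gives $n^*\ge\rho^{-2}/144$. ∎

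## B Proofs for Basic Lemmas

Until Appendix C.3, assume $\beta<2$, and put

$$\gamma=\beta/\kappa\le1,\qquad A=400(1+L_T)^2/(2-\beta).$$

Given a scale $\varepsilon_0$, let $D_h=\mathrm{TV}$ if $\kappa=1$. If $\kappa=2$, let $D_h$ attain the minimum in Definition 3.1. In both cases, $\dim(h,D_h)\le d$, $\mathrm{TV}\le\sqrt2D_h$ and $D_h\le\sqrt2\,\mathbb H$.

Write $I^{\tilde\pi,\pi}(M)=\mathbb H^2(\mathbb T_M^{\tilde\pi,\pi},\mathbb T_{M^*}^{\tilde\pi,\pi})$. With the expectation taken under $\mathbb T_{M^*}^{\tilde\pi,\pi}$,

$$\mathbb H^2(\mu^\pi_{M,h},\mu^\pi_{M^*,h})\le I^{\pi,\pi}(M),\qquad \mathbb E\,\mathbb H^2(P^\pi_{M,h},P^\pi_{M^*,h})(s_h,a_h)\le4I^{\tilde\pi,\pi}(M).\tag{3}$$

The first inequality is data processing. For the second, let $\nu\otimes P$ and $\nu'\otimes P'$ be the laws of $(s_h,a_h,s_{h+1})$ in $M^*$ and $M$. The left side is $\mathbb H^2(\nu\otimes P,\nu\otimes P')$. Apply the triangle inequality through $\nu'\otimes P'$, and then data processing to both terms.

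### B.1 Changing the Density

**Lemma B.1 (Glaeser Inequality on the Simplex).** If $F$ satisfies Assumption 2 with $1<\beta<2$, then

$$\mathbb H^2(F(\mu),F(\mu'))\le\frac{200L_T}{2-\beta}\,\mathbb H(\mu,\mu')^\beta.$$

*Proof.* The argument extrapolates beyond $\mu$ and $\mu'$. A straight line would leave the simplex, so we use a great circle.

Assume $\mu\ne\mu'$, and let $\theta\in(0,\pi/2]$ be the angle between the unit vectors $\sqrt\mu$ and $\sqrt{\mu'}$. Then $\mathbb H(\mu,\mu')=\sqrt2\sin(\theta/2)\ge2\theta/\pi$. Let $(z_t)_{t\in\mathbb R}$ be the unit-speed great circle with $z_0=\sqrt\mu$ and $z_\theta=\sqrt{\mu'}$. Its coordinatewise square $\nu_t=z_t^2$ is a density for every $t$.

Cauchy–Schwarz gives $\mathrm{TV}(\nu_t,\nu_{t'})\le|t-t'|$. Since $z_{t\pm v}=z_t\cos v\pm z_{t+\pi/2}\sin v$,

$$\tfrac12(\nu_{t+v}+\nu_{t-v})=\nu_t\cos^2v+\nu_{t+\pi/2}\sin^2v.$$

For $v\ge0$, this midpoint is within $\sin^2v\le v^\beta$ of $\nu_t$ in TV. The two conditions in Assumption 2 now give

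$$\|F(\nu_{t+v})-2F(\nu_t)+F(\nu_{t-v})\|_1\le4L_T\big((2v)^\beta+v^\beta\big)\le20L_Tv^\beta.\tag{4}$$

Next consider any $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=a$ and $\phi(\theta)=a-\delta<a$. Set

$$s_k=2^{-k}\big(\phi(2^k\theta)-a\big),\qquad e_k=\phi(2^{k+1}\theta)-2\phi(2^k\theta)+\phi(0).$$

Then $s_0=-\delta$ and $s_{k+1}-s_k=2^{-k-1}e_k$. Choose $n\ge1$ with $2a/\delta\le2^n<4a/\delta$. Nonnegativity gives $s_n\ge-\delta/2$, so $\delta\le\sum_{k<n}2^{-k}|e_k|$. Since $\delta/a\le2\cdot2^{-k}$ for $k<n$,

$$\big(\sqrt{\phi(0)}-\sqrt{\phi(\theta)}\big)^2\le\frac{\delta^2}a\le2\sum_{k\ge0}4^{-k}|e_k|.$$

Apply this to the coordinates of $t\mapsto F(\nu_t)$ that are smaller at $\theta$ than at $0$. For those that are larger, apply it to $t\mapsto F(\nu_{\theta-t})$. Summing over coordinates and using (4),

$$2\,\mathbb H^2(F(\mu),F(\mu'))\le80L_T\theta^\beta\sum_{k\ge0}2^{-(2-\beta)k}\le\frac{160L_T\theta^\beta}{2-\beta}.$$

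Finally, use $\theta\le\frac\pi2\mathbb H(\mu,\mu')$. ∎

**Corollary B.2.** Every kernel $F(\mu)=P_{M,h}(\cdot|s,a,\mu)$ satisfies $D_h^2(F(\mu),F(\mu'))\le A\,\mathbb H^{2\gamma}(\mu,\mu')$.

*Proof.* If $\kappa=1$, square the first condition of Assumption 2. If $\kappa=2$ and $\beta\le1$, combine that condition with $D_h^2\le\mathrm{TV}$. Otherwise use Lemma B.1 and $D_h^2\le2\mathbb H^2$. ∎

### B.2 From Eluder Dimension to Exploration

Fix a step $h$, and let $\mathcal G$ be the class in Definition 3.1 for $D_h$.

**Lemma B.3.** Let $B>0$. Suppose that $g_1,\dots,g_T\in\mathcal G$ and distributions $p_1,\dots,p_T$ satisfy $\sum_{i<t}\mathbb E_{p_i}g_t^2\le B$ for all $t$. Then

$$\frac1T\sum_t\mathbb E_{p_t}g_t\le2\varepsilon_0+\frac{2d}T+6\sqrt{\frac{Bd}T}.$$

*Proof.* First let $p_t=\delta_{x_t}$, and fix $u\ge\varepsilon_0$. Process the indices with $g_t(x_t)>u$ in order. Put each in the first bucket whose current members $i$ satisfy $\sum_ig_t(x_i)^2\le u^2$. Each bucket is $u$-independent, so it has at most $d$ members. At most $B/u^2$ buckets reject any given index. Hence at most $(B/u^2+1)d$ indices have $g_t(x_t)>u$, and

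$$\sum_tg_t(x_t)\le T\varepsilon_0+\int_{\varepsilon_0}^1\min\{T,(B/u^2+1)d\}\,du\le T\varepsilon_0+d+2\sqrt{BdT}.$$

In general, draw $x_t\sim p_t$ independently, and keep $t$ if $\sum_{i<t}g_t(x_i)^2\le2B$. This event has probability at least $1/2$ and is independent of $x_t$. Apply the last bound to the kept indices, with $2B$ in place of $B$, and take expectations. ∎

The lemma is deterministic, so it applies to each realization of an adaptive algorithm.

**Lemma B.4 (Exploratory Design).** Let $\mathcal P$ be a nonempty set of distributions over inputs, and let $\zeta\ge\varepsilon_0$. There is a countable mixture $\chi$ of members of $\mathcal P$ such that

$$\sup_{p\in\mathcal P}\mathbb E_pg\le10\zeta+\frac{40d}\zeta\,\mathbb E_\chi g^2\qquad\text{for all }g\in\mathcal G.$$

*Proof.* Fix $j\ge0$, and put $u=2^j\zeta$, $T=\lceil d/u\rceil$ and $B=Tu^2/d$. For as long as possible, choose $(g_t,p_t)\in\mathcal G\times\mathcal P$ with $\sum_{i<t}\mathbb E_{p_i}g_t^2\le B$ and $\mathbb E_{p_t}g_t>10u$. By Lemma B.3, fewer than $T$ choices are made. Pad the list to $T$ members of $\mathcal P$, and let $\chi^{(j)}$ be their average. Since no further choice was possible,

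$$\sup_p\mathbb E_pg>10u\quad\Longrightarrow\quad\mathbb E_{\chi^{(j)}}g^2>u^2/d.$$

Take $\chi=\sum_j2^{-j-1}\chi^{(j)}$. If $v=\sup_p\mathbb E_pg>10\zeta$, choose $j$ with $10u<v\le20u$. Then $\mathbb E_\chi g^2\ge\zeta u/(2d)\ge\zeta v/(40d)$. ∎

## C Proofs for the Upper Bounds

Here $\zeta\in(0,1]$ is an accuracy parameter, and $C_0,C_1,C_2$ are absolute constants.

### C.1 Mean-Field Control

**Confidence sets.** Write $I_i(M)=I^{\pi_i,\pi_i}(M)$. For each $M$, the processes

$$e^{\mathcal L_k(M)-\mathcal L_k(M^*)}\qquad\text{and}\qquad e^{\frac12(\mathcal L_k(M)-\mathcal L_k(M^*))+\sum_{i\le k}I_i(M)}$$

are nonnegative supermartingales starting at 1. By Ville's inequality and a union bound, all of them stay below $e^\iota$ with probability at least $7/8$. On this event, for every $k$,

$$M^*\in\hat{\mathcal M}_k,\qquad \sum_{i<k}I_i(M)\le2\iota\quad\text{for all }M\in\hat{\mathcal M}_k.\tag{5}$$

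**Errors at a common density.** Let $g_{k,h}(x)=D_h(P_{M_k,h}(\cdot|x),P_{M^*,h}(\cdot|x))$. Let $p_{k,h}$ be the law of $(s_h,a_h,\mu^{\pi_k}_{M^*,h})$ under $\pi_k$ in $M^*$. The triangle inequality, (3) and Corollary B.2 give

$$\mathbb E_{p_{i,h}}g_{k,h}^2\le16I_i(M_k)+2A\,I_i(M_k)^\gamma\le3A\,I_i(M_k)^\gamma.$$

By (5) and concavity, Lemma B.3 applies with $B=3AK(2\iota/K)^\gamma$. At step 1 all models share the density $\mu_1$, so there it applies with $B=16\iota$.

Set $\varepsilon_0=\zeta^{1/b}/6$ and

$$K=\big\lceil2\iota\,(C_0Ad/\zeta^2)^{1/\gamma}\big\rceil.\tag{6}$$

Let $e_{k,h}=\sqrt2\,\mathbb E_{p_{k,h}}g_{k,h}$, and denote averages over $k$ by a bar. Since $1/\gamma\ge1/b\ge1$, for large enough $C_0$ we get $\bar e_h\le\zeta$ for all $h$, and $\bar e_1\le\zeta^{1/b}$.

**Errors in value.** Let $z_{k,h}=\mathrm{TV}(\mu^{\pi_k}_{M_k,h},\mu^{\pi_k}_{M^*,h})$. Changing in turn the incoming state law, the density argument and the model gives

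$$z_{k,h+1}\le z_{k,h}+L_Tz_{k,h}^b+e_{k,h},\qquad z_{k,1}=0.$$

By concavity, the averages satisfy the same inequality. Hence $\bar z_2\le\zeta^{1/b}$, and by induction $\bar z_h\le(2+L_T)^{h-2}\zeta^{b^{h-3}}$ for $h\ge3$. When $b=1$, the recursion also gives $\bar z_h\le H(1+L_T)^H\zeta$.

By optimism, the error of $\pi_k$ is at most

$$J_{M_k}(\pi_k;\pi_k)-J_{M^*}(\pi_k;\pi_k)\le(1/H+L_r)\sum_hz_{k,h}.$$

So the average error is at most $\varepsilon/8$ for some $\zeta=\Theta(\varepsilon^{1/b^{H-3}})$. When $b=1$, we can take $\zeta=\varepsilon/(8H(1+HL_r)(1+L_T)^H)$. Markov's inequality adds a failure probability of at most $1/8$. Substituting $\zeta$ into (6) gives the stated bounds. ∎

### C.2 Mean-Field Games

Run Algorithm 2 with parameter $\zeta$ and scale $\varepsilon_0=\zeta$ in Lemma B.4.

**The fixed point exists.** The optimal action values of $\bar M^\pi$ are continuous in $\pi$. The map from $\pi$ to the set of policies greedy for these values therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which is optimal in its own averaged MDP.

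**Total information.** In round $k$, define

$$Y_k=\sum_{h=1}^H\mathbb E_{\tilde\pi\sim\chi_h}\mathbb E_{M\sim w}I^{\tilde\pi,\pi_k}(M),\qquad Z_k=\frac1{|\mathcal M|}\sum_Me^{\frac12(\mathcal L_k(M)-\mathcal L_k(M^*))}.$$

Given the past, $Z_k/Z_{k-1}$ has mean $1-Y_k/H$. By Jensen's inequality, its logarithm has mean at most $-Y_k/H$. Since $Z_0=1$ and $Z_K\ge1/N$,

$$\mathbb E\sum_kY_k\le H\log N.\tag{7}$$

**One round.** Drop the index $k$, and put $y=\min(Y,1)$. Each of the $H$ summands of $Y$ is at most $y$. Write $\bar P_h$ and $\bar r_h$ for the kernels and rewards of $\bar M^\pi$.

The summand $h=H$ and (3) give $\mathbb E_w\mathbb H^2(\mu^\pi_{M,h},\mu^\pi_{M^*,h})\le y$ for every $h$. By convexity of $\mathbb H^2$ and the triangle inequality,

$$\mathbb H^2(\bar\mu_h,\mu^\pi_{M^*,h})\le y,\qquad \mathbb E_w\mathbb H^2(\bar\mu_h,\mu^\pi_{M,h})\le4y.$$

Fix $h<H$, and let $g_M(x)=D_h(P_{M,h}(\cdot|x),P_{M^*,h}(\cdot|x))$. Applying Corollary B.2 to both $M$ and $M^*$ gives numbers $\sigma_M$ such that, for all $s,a$,

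$$\big|g_M(s,a,\bar\mu_h)-D_h(P^\pi_{M,h},P^\pi_{M^*,h})(s,a)\big|\le\sigma_M,\qquad \mathbb E_w\sigma_M^2\le10Ay^\gamma.\tag{8}$$

The design is built in $\bar M^\pi$, but the data come from $M^*$, so we need a change of measure. Let

$$G_j(s,a)=\mathbb E_w\mathbb H^2(P^\pi_{M,j},P^\pi_{M^*,j})(s,a)\in[0,1].$$

For a policy $\tilde\pi$, let $\nu_j$ and $\bar\nu_j$ be the laws of $(s_j,a_j)$ under the kernels $P^\pi_{M^*}$ and $\bar P$. The triangle inequality, data processing and convexity give

$$\mathbb H(\bar\nu_{j+1},\nu_{j+1})\le\mathbb H(\bar\nu_j,\nu_j)+(\mathbb E_{\nu_j}G_j)^{1/2}.$$

The triangle inequality in $\ell_2$ gives

$$(\mathbb E_{\bar\nu_h}G_h)^{1/2}\le(\mathbb E_{\nu_h}G_h)^{1/2}+\sqrt2\,\mathbb H(\bar\nu_h,\nu_h).$$

Since $\bar\nu_1=\nu_1$, we obtain $\mathbb E_{\bar\nu_h}G_h\le2H\sum_{j\le h}\mathbb E_{\nu_j}G_j$. By (3), the average of the right side over $\tilde\pi\sim\chi_h$ is at most $8H^2y$. Together with (8), this shows that the design satisfies

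$$\mathbb E_w\mathbb E_{\chi_h}g_M^2\le32(H^2+A)y^\gamma.$$

Now use convexity of TV, (8), Lemma B.4 and $\sigma_M\le\zeta+\sigma_M^2/\zeta$. For every policy run in $\bar M^\pi$,

$$\mathbb E\,\mathrm{TV}(\bar P_h,P^\pi_{M^*,h})(s_h,a_h)\le C_1\Big(\zeta+\frac{d(H^2+A)y^\gamma}\zeta\Big).$$

The reward $\bar r_h$ differs from the true reward by at most $L_r\sqrt{2y}\le2L_r(\zeta+y/\zeta)$.

Values lie in $[0,1]$. By the usual telescoping argument, the returns of any policy in the two MDPs differ by at most the sum of these transition and reward errors over $h$. Since $\pi$ is optimal in $\bar M^\pi$, its exploitability in $M^*$ is at most

$$C_2H(1+L_r)\Big(\zeta+\frac{d(H^2+A)y^\gamma}\zeta\Big).$$

**Conclusion.** Take

$$\zeta=\frac\varepsilon{8C_2H(1+L_r)},\qquad K=\Big\lceil H\log N\Big(\frac{d(H^2+A)}{\zeta^2}\Big)^{1/\gamma}\Big\rceil.$$

By (7) and concavity, a uniformly random round has $\mathbb E\,y^\gamma\le(H\log N/K)^\gamma$. Its expected exploitability is therefore at most $\varepsilon/4$. Markov's inequality completes the proof. ∎

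### C.3 The Endpoint $\beta=2$

Since $\mathrm{TV}\le1$, regularity of order 2 implies regularity of order $\beta'=2-1/\log(d/\varepsilon)$. Apply C.1 and C.2 with $\beta'$. Then $A=O(\log(d/\varepsilon))$ and $2/\beta'\le1+1/\log(d/\varepsilon)$. Both values of $K$ are therefore $O(d\varepsilon^{-2}\log N\log(d/\varepsilon))$. This completes the proofs of Theorems 5.1 and 5.2. ∎

### C.4 Proof of Proposition 5.3

Form the confidence sets of Algorithm 1 from the simulator's likelihoods, and let $\mathcal V_k=\bigcap_{j\le k}\hat{\mathcal M}_j$. The proof of (5) is unchanged, and we work on its event.

In round $k$, choose a query and two models in $\mathcal V_k$ that maximize the TV distance between trajectory laws, and issue that query. The maximum $W_k$ is nonincreasing in $k$. One of the two models, call it $M_k$, is at distance at least $W_k/2$ from $M^*$ on this query.

Define $g_{k,h}$ as in C.1, and let $p_{k,h}$ be the true law of the input at step $h$ under the query. Coupling the trajectories step by step gives $W_k\le2\sqrt2\sum_h\mathbb E_{p_{k,h}}g_{k,h}$. All models are now evaluated at the same densities, so Lemma B.3 applies with $B=16\iota$ at every step. For $K\ge d$ and $\varepsilon_0=\sqrt{d/K}$, it gives $W_K=O(H\sqrt{d\iota/K})$.

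Fix $M\in\mathcal V_K$ and policies $\tilde\pi,\pi$, and let $z_j=\mathrm{TV}(\mu^\pi_{M,j},\mu^\pi_{M^*,j})$. Compare both $\mathbb T_M^{\tilde\pi,\pi}$ and $\mathbb T_{M^*}^{\tilde\pi,\pi}$ with the law generated by $M$ at the true densities. Their marginals up to step $h$ are then within $W_K+L_T\sum_{j<h}z_j$ of each other in TV. Taking $\tilde\pi=\pi$ gives $z_h\le(1+L_T)^hW_K$. Hence $|J_M(\tilde\pi;\pi)-J_{M^*}(\tilde\pi;\pi)|=O(W_K)$, uniformly over both policies.

Return an optimal policy or an equilibrium of $M$. The latter exists by the fixed-point argument of C.2 with $w=\delta_M$. It is an $\varepsilon$-solution for $M^*$ once $K$ is a large enough constant multiple of $d\log N/\varepsilon^2$. ∎
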